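\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\tN}{\widetilde N}
\newcommand{\tE}{\widetilde E}

\title[Exact Minimum Width]{Topology of Deep Networks: The Exact Minimum Width with More Outputs than Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the least width with which deep neural networks approximate every continuous map $[0,1]^n\to\R^m$ uniformly, for all $n+3\le m\le 2n$ and for the standard activation functions. The answer is $m+\ell(n,m)$ for ReLU, leaky ReLU, sigmoid and $\tanh$, where $\ell(n,m)$ is an invariant defined by stable homotopy groups. For GELU, SiLU and the sine it is exactly one less, and no continuous activation does better. The main step shows that every manifold with the appropriate stable tangent bundle occurs among the transverse double points of a map $\R^n\to\R^m$. Finally, we evaluate the formula in several families. In particular, the minimum width of ReLU networks in this range is $2n+1$ if and only if the sphere $S^n$ has $2n-m$ linearly independent vector fields.
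\end{abstract}

\maketitle

\section{Introduction}

Topology limits what a neural network can compute. Hajij and Istvan \cite{HI} describe a network as a sequence of continuous maps that deform and glue the space of data, and they show that no amount of depth makes up for a first layer that is too narrow. This raises a basic question about architectures: how wide must the layers be for no topological obstruction to remain?

For approximation in $L^p$ the answer is known and simple. For uniform approximation of maps from $\R^n$ to $\R^m$ it has remained open for most pairs $(n,m)$; see \cite{CW}. When $m>2n$, general position essentially settles the question \cite{Hwang}. When $n<m\le 2n$, the published general bounds for ReLU networks are $m+1$ and $\min(n+m,2n+2)$.

In this article we find the exact value for all $n+3\le m\le 2n$. Let $S^{jL}$ be the one-point compactification of $\R^j$ with the involution $v\mapsto -v$. We prove that ReLU networks of width $W\ge m$ are universal if and only if the inclusion of spheres induces the zero homomorphism
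\begin{equation}\label{eq:main}
\pi_n^s\big((X\wedge S^{(m-n)L})_{h\Z/2}\big)\longrightarrow \pi_n^s\big((X\wedge S^{(W-n)L})_{h\Z/2}\big)
\end{equation}
for every pointed $\Z/2$-complex $X$. It is enough to test one explicit $X$. The same threshold holds for the other usual monotone activations, while an activation with a nondegenerate critical point saves exactly one neuron. We then compute the width for all $m\ge 2n-3$, find all pairs for which it equals $2n+1$, and show that its distance from $2n$ is periodic along each line $m=2n-d$.

The answer is exact, but we do not evaluate it in closed form for every pair. As we explain at the end, its values are tied to the desuspension of the stable homotopy groups of spheres. The range $m<n$ is not settled here.

\section{Previous Work}

Topological obstructions for narrow networks appear in Olah's essay \cite{Olah}, in \cite{Johnson,HI}, and more recently in the study of linking by Ren and Lim \cite{RL}. Hanin and Sellke \cite{HS} placed the minimum width of ReLU networks between $n+1$ and $n+m$, and Kidger and Lyons \cite{KL} gave upper bounds for general activations. The $L^p$ problem was solved in \cite{PYLS,Cai,KMP}. For uniform approximation with monotone activations, \cite{KMP,RCG} give the lower bound $\max(n,m)+1$ when $m\le 2n$.

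The closest works are by Hwang and by Chu and Weinkove. Hwang \cite{Hwang} identified the minimum width of leaky ReLU networks with the geometric quantity $w(n,m)$ of Definition \ref{def:w}. His upper bounds use one more neuron for ReLU and two more for other activations. He proved $w(n,m)\le\max(2n+1,m)$ and $w(2,2)=4$, and he treated special dimensions of the $C^1$ problem in \cite{HwangC1}. Chu and Weinkove \cite{CW} used immersions of $\RP^{n-1}$ in $\R^n$ to obtain the lower bound $n+\min(n,m)$ for $n=2,3,4,7,8$. Proposition \ref{prop:lower} below generalizes their argument with odd maps.

On the topological side, approximation of a \emph{given} map by embeddings is understood in the metastable range \cite{RS,Mel}. Akhmetiev and Melikhov \cite{AM} express the obstruction as a stable equivariant invariant of the double point set, and Proposition \ref{prop:upper} follows their argument. To treat all maps at once, one must know which double point sets occur. Their realization principle \cite[Theorem 2.10]{AM}, based on work of Koschorke, answers this when $2m\ge 3(n+1)$, where generic maps have no triple points. Proposition \ref{prop:real} gives the realization we need in every positive codimension. That proposition and the factorization through a single fold in Proposition \ref{prop:fold} are our main new tools. The relation between double points and stunted projective spaces is classical \cite{KS}.

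\section{Background}

Let $\sigma:\R\to\R$ be continuous. A \emph{network} with activation $\sigma$ is a map
\[
A_s\circ\sigma\circ A_{s-1}\circ\cdots\circ\sigma\circ A_1:\R^n\to\R^m,
\]
where the $A_i$ are affine and $\sigma$ acts on each coordinate. It has \emph{width $W$} if each hidden layer has dimension at most $W$. The depth $s$ is not restricted. Put $I=[0,1]$. The \emph{minimum width} $w_\sigma(n,m)$ is the least $W$ for which networks of width $W$ are dense in $C(I^n,\R^m)$ with the uniform norm.

ReLU is the function $\max(t,0)$, and a leaky ReLU is $\max(t,at)$ for a fixed $0<a<1$. We call $\sigma$ \emph{curved} if it is $C^2$ with $\sigma''\ne0$ on some open interval. Sigmoid, $\tanh$, softplus and ELU are monotone and curved. We call $\sigma$ \emph{folding} if it is $C^2$ near a point where $\sigma'=0$ and $\sigma''\neq0$. GELU, SiLU, the sine and $t^2$ are folding. Every folding activation is curved.

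A map $F$ from a space with an involution $T$ to a vector space is \emph{odd} if $F\circ T=-F$. A product $Y\times Y$ always carries the involution that exchanges the factors. We write $P_j^k=\RP^k/\RP^{j-1}$ and $P_j=P_j^\infty$. Unless stated otherwise,
\[
n<m\le 2n,\qquad c=m-n,\qquad d=2n-m,
\]
so that $n=c+d$ and $0\le d<n$.

\section{Double Points in a Topological Setting}

This section defines the invariant $\ell(n,m)$, first by manifolds and then by homotopy groups.

\subsection{Double Point Manifolds}

The unordered pairs of distinct points identified by a generic map $\R^n\to\R^m$ form a $d$-manifold, which is doubly covered by the ordered pairs. The next definition keeps only the tangential information about this manifold.

\begin{definition}
An \emph{$(n,m)$-manifold} is a compact smooth $d$-manifold $N$, possibly with boundary, together with a real line bundle $\lambda$ such that $TN\oplus c\lambda$ is stably trivial. We write $\tN$ for the double cover associated with $\lambda$, $T$ for its involution, and $x=w_1(\lambda)$.
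\end{definition}

Let $\gamma_k(N)\in\pi^0_s(N^{-k\lambda})$ be the stable cohomotopy Euler class of $k\lambda$; see \cite[Part II, Section 4]{CJ}. It maps to the twisted integral Euler class $e(k\lambda)$ and to $x^k$. If $\gamma_k=0$ then $\gamma_{k+1}=0$. For dimension reasons $\gamma_{d+1}=0$, and $\gamma_d=0$ if and only if $e(d\lambda)=0$.

Give $\tN\times D^m$ the involution $(p,y)\mapsto(Tp,-y)$. We use the following standard fact.

\begin{itemize}
\item[(E)] If the map $(p,y)\mapsto(y,0)$ on $\tN\times S^{m-1}$ extends to an odd map $\tN\times D^m\to S^{m+k-1}$, then $\gamma_k(N)=0$. The converse holds when $d+m\le 2(m+k)-3$.
\end{itemize}

Indeed, the problem is to extend a nowhere zero section of $(m+k)\lambda$ from the sphere bundle of $m\lambda$ to its disc bundle. The relative Euler class of this problem is $\gamma_k(N)$. By the Freudenthal theorem it is the only obstruction in the stated range \cite{CJ}.

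\begin{definition}
The number $\ell(n,m)$ is the least $k$ such that $\gamma_k(N)=0$ for every $(n,m)$-manifold $N$.
\end{definition}

\begin{proposition}\label{prop:bounds}
We have $\lfloor d/2\rfloor+1\le\ell(n,m)\le d+1$. If $n$ is even and $n+2$ is not a power of two, then $\ell(n,n+1)\ge n/2+1$.
\end{proposition}

\begin{proof}
The upper bound follows from $\gamma_{d+1}=0$. Suppose that the stable class $-(c+j+1)\lambda$ over $\RP^j$ is represented by a bundle of rank $d-j$. Since $T\RP^j$ is stably $(j+1)\lambda$, the disc bundle is an $(n,m)$-manifold. It has $x^j\neq0$, so $\ell\ge j+1$. Such a representative exists whenever $d-j\ge j$, which proves the lower bound.

Now let $n=2j$ and $c=1$, where $j+1$ is not a power of two. We need a representative of rank $j-1$. There is a single obstruction, in $H^j(\RP^j)$. Its coefficients are $\Z/2$ for even $j$, and $\Z$ twisted by $x$ for odd $j$. In both cases the group is $\Z/2$ and the obstruction is detected by $w_j=\binom{2j+1}{j}x^j$. This binomial coefficient is odd only when $j+1$ is a power of two.
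\end{proof}

\subsection{The Invariant in Stable Homotopy}

For a pointed $\Z/2$-CW complex $X$, put
\[
G_j(X)=\pi_n^s\big((X\wedge S^{jL})_{h\Z/2}\big),\qquad\text{where } Y_{h\Z/2}=S^\infty_+\wedge_{\Z/2}Y .
\]
For example, $G_j(S^0)=\pi_n^s(P_j)$. For $i\le j$ the inclusion $S^{iL}\subset S^{jL}$ induces a map $G_i(X)\to G_j(X)$. Let $\mathbb I$ be the Brown--Comenetz dual of the sphere spectrum, so that $[Y,\mathbb I]=\operatorname{Hom}(\pi_0Y,\mathbb Q/\Z)$ for every spectrum $Y$.

\begin{proposition}\label{prop:homotopy}
For $k\ge0$ the following are equivalent.
\begin{enumerate}
\item $\ell(n,m)\le k$.
\item The map $G_c(X)\to G_{c+k}(X)$ is zero for every $X$.
\item This map is zero for $X=U:=\Omega^\infty(S^n\wedge S^{-(c+k)L}\wedge\mathbb I)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $N$ be an $(n,m)$-manifold with a stable trivialization of $TN\oplus c\lambda$. Put $X_N=\tN/\partial\tN$, which means $\tN_+$ when $N$ is closed. Atiyah duality \cite{Atiyah} gives
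\[
G_{c+k}(X_N)=\pi_n^s\big((N,\partial N)^{(c+k)\lambda}\big)\cong\pi^0_s(N^{-k\lambda}).
\]
For $k=0$ the fundamental class $[N]\in G_c(X_N)$ corresponds to $1$. The map $G_c\to G_{c+k}$ corresponds to multiplication by the Euler class, so it sends $[N]$ to $\gamma_k(N)$. Hence (2) implies (1). By the Pontryagin--Thom construction, each element of $G_c(X)$ is the image of some $[N]$ under a pointed equivariant map $X_N\to X$. Hence (1) implies (2).

Clearly (2) implies (3). Suppose that some $z\in G_c(X)$ has nonzero image in $G_{c+k}(X)$, and choose a character $G_{c+k}(X)\to\mathbb Q/\Z$ that does not vanish on this image. By adjunction the character corresponds to an equivariant map $S^\infty_+\wedge X\to U$, and it factors through $G_{c+k}(U)$. Thus the image of $z$ in $G_c(U)$ violates (3).
\end{proof}

\section{The Topological Width Problem}

We now state the width problem without reference to networks. The definition is Hwang's \cite{Hwang}.

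\begin{definition}\label{def:w}
For $m\ge n$, let $w(n,m)$ be the least $W\ge m$ with the following property. Every continuous map $I^n\to\R^m$ is a uniform limit of maps $\mathrm{pr}\circ e$, where $e:I^n\to\R^W$ is a smooth embedding and $\mathrm{pr}$ keeps the first $m$ coordinates.
\end{definition}

To compare $w$ with $\ell$ we must answer two questions. Does every $(n,m)$-manifold come from a map? Are double points the only obstruction? We take them in turn.

\subsection{Realizing Double Points}

We need the relative form of Hirsch's immersion theorem \cite{Hirsch}; see also \cite[Theorem 7.2.1]{EM}.

\begin{itemize}
\item[(H)] Let $S$ be a smooth simplex of positive codimension in an $n$-manifold $E$, and let $C\subset S$ be closed. Let $\phi_0$ be a local diffeomorphism from a neighborhood of $C$ in $E$ to $\R^n$. Let $\Theta_b:T_bE\to\R^n$, $b\in S$, be a continuous family of isomorphisms that equals $d\phi_0$ on $C$. Then there is a local diffeomorphism $\phi$ near $S$, equal to $\phi_0$ near $C$, such that $d\phi|_S$ is homotopic to $\Theta$ relative to $C$.
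\end{itemize}

To reduce (H) to its usual form, deform $\Theta$ linearly so that it equals $d\phi_0$ near $C$, and enlarge $C$ to a subpolyhedron.

\begin{proposition}\label{prop:real}
For every $(n,m)$-manifold $N$ there are smooth maps $g:\tN\to\R^n$ and $f:\R^n\to\R^m$ with the following property. For each $p\in\tN$ we have $g(p)\ne g(Tp)$, and $(g(p),g(Tp))$ is a regular zero of the map $F(a,a')=f(a)-f(a')$.
\end{proposition}

\begin{proof}
Attach an open collar to $N$ to obtain $N^+$. Put $\tE=\tN^+\times\R^c$, with the involution $T(p,v)=(Tp,-v)$, and let $\pi:\tE\to E$ be the quotient map. We regard $\tN$ and $N$ as the zero sections, and $v$ as an odd function on $\tE$. The bundle $TN^+\oplus c\lambda$ is stably trivial of rank $n>d$, so it is trivial. Thus $E$ is an open parallelizable $n$-manifold, and there is an immersion $\iota:E\to\R^n$ \cite{EM}.

The map $(\iota\pi,v):\tE\to\R^m$ has the double points we want, but $\tE$ need not embed in $\R^n$. We will immerse $\tE$ by a map $g$ and solve the equation
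\begin{equation}\label{eq:glue}
f\circ g=u\circ\pi+(0,v)\quad\text{near }\tN .
\end{equation}
The unknowns are $f$ and a map $u=(\phi,\psi)$ from a neighborhood of $N$ in $E$ to $\R^n\times\R^c$, where $\phi$ must be a local diffeomorphism. Each self-intersection of $g|_{\tN}$ imposes a condition on $u$. We first arrange that these conditions form a forest.

\smallskip
\emph{Step 1: choice of $g$.} A map $g:\tE\to\R^n$ defines a graph. Its vertices are the points of $g(\tN)$. Its edges are the points of $N$, and the edge $\pi(p)$ joins $g(p)$ to $g(Tp)$. A walk along $r$ distinct edges is a tuple $(p_1,\dots,p_r)$, with distinct images in $N$, such that $g(Tp_i)=g(p_{i+1})$ for $i<r$. It is closed if also $g(Tp_r)=g(p_1)$.

Embed $\tE$ in a Euclidean space and take $g=\iota\pi+P$, where $P$ is a small polynomial map of degree at most $2n+2$. Such polynomials take arbitrary values at $2n+2$ distinct points. By parametric transversality, for almost every $P$ the equations above are cut out transversally for all $r\le n+1$. A closed walk imposes $rn$ equations on $rd<rn$ parameters. A walk with $r=n+1$ imposes $n^2$ equations on $(n+1)d<n^2$ parameters. So neither exists, and the graph is a forest whose paths have at most $n$ edges. In particular $g(p)\neq g(Tp)$.

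We take $P$ so small that $g$ is a local diffeomorphism near $\tN$, and that every product of at most $2n$ matrices $(dg_p\circ d(\iota\pi)_p^{-1})^{\pm1}$, $p\in\tN$, is within $1/2$ of the identity in operator norm.

\smallskip
\emph{Step 2: transport of germs.} For $p\in\tN$, equation \eqref{eq:glue} at $p$ is a bijection between germs $u$ at the edge $\pi(p)$ and germs $f$ at its endpoint $g(p)$. Write $b\sim b'$ if the edges $b,b'\in N$ lie in the same tree. Composing these bijections and their inverses along a walk transports germs at $b$ to germs at $b'$. Since the graph is a forest, the result does not depend on the walk, and at most $2n$ bijections are needed. The transport has the form
\[
u\longmapsto u\circ\tau_{b'b}^{-1}+(0,\omega_{b'b}),
\]
where $\tau_{b'b}:(E,b)\to(E,b')$ is a diffeomorphism germ and $\omega_{b'b}$ is a smooth germ at $b'$. It has the following continuity property.

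\begin{itemize}
\item[$(*)$] Suppose $b_i\sim b_i'$ and $(b_i,b_i')\to(b,b')$. Then $b\sim b'$. Moreover, for large $i$, the germs $\tau_{b_i'b_i}$ and $\omega_{b_i'b_i}$ are germs of fixed representatives of $\tau_{b'b}$ and $\omega_{b'b}$.
\end{itemize}

To see this, describe the walk from $b_i$ to $b_i'$ by at most $2n$ points of the compact space $\tN$. Every subsequence has a further subsequence along which the number of these points is constant and the points converge. The limits describe a walk from $b$ to $b'$. The local inverses of $g$ and $\pi$ at the limit points also serve at nearby points, which proves $(*)$.

Apply $(*)$ with $b=b'$. Since $\tau_{bb}$ is the identity, $b_i=b_i'$ for large $i$. Hence there is $\varepsilon>0$ such that distinct equivalent points are at distance at least $\varepsilon$, in a fixed metric on $N$. The classes are therefore finite. The relation is closed, so $Q=N/{\sim}$ is compact and metrizable, and the quotient map is closed.

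\smallskip
\emph{Step 3: an invariant framing.} We construct continuous isomorphisms $\theta_b:T_bE\to\R^n$, $b\in N$, such that
\begin{equation}\label{eq:frame}
\theta_b=\theta_{b'}\circ d\tau_{b'b}\quad\text{whenever }b\sim b'.
\end{equation}
Given a class $\{b_1,\dots,b_r\}$, use the derivative of $\iota\circ\tau_{b_1b_j}$ near $b_j$. By $(*)$, this satisfies \eqref{eq:frame} on a small saturated neighborhood of the class. By Step 1 we may assume that $\theta_b\circ d\iota_b^{-1}$ is at distance less than $1$ from the identity on that neighborhood. Both conditions are convex, and the second implies invertibility. A partition of unity on $Q$ now gives $\theta$.

\smallskip
\emph{Step 4: construction of $u$.} Triangulate $N$ by simplices $S_1,\dots,S_t$ of diameter less than $\varepsilon$. Each of them embeds in $Q$. Let $C_i$ be the saturation of $S_1\cup\dots\cup S_i$, which is compact, and let $C_0=\emptyset$. By induction we construct $u_i=(\phi_i,\psi_i)$ near $C_i$ in $E$ such that:
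\begin{enumerate}
\item its germs at equivalent points of $C_i$ correspond under transport;
\item the map $C_i/{\sim}\to GL_n(\R)$ given by $b\mapsto (d\phi_i)_b\circ\theta_b^{-1}$ is defined and extends to a continuous map $h_i:Q\to GL_n(\R)$.
\end{enumerate}
Start with a constant $h_0$. Given $u_i$, apply (H) to $S=S_{i+1}$, $C=C_i\cap S_{i+1}$ and $\Theta=h_i\theta$. This gives $\phi$ near $S_{i+1}$. Choose any smooth $\psi$ near $S_{i+1}$ that equals $\psi_i$ near $C$.

Each point in the saturation of $S_{i+1}$ is equivalent to exactly one point of $S_{i+1}$. Give it the germ of $(\phi,\psi)$ transported from that point. By $(*)$ these germs are locally the germs of a single smooth map. Where they meet $C_i$ they agree with the germs of $u_i$, by (1). So we have a section of the sheaf of smooth maps over the compact set $C_{i+1}$. Such a section is represented by a smooth map $u_{i+1}$ on a neighborhood, and this map satisfies (1).

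The homotopy supplied by (H) is fixed on $C$, and $S_{i+1}$ embeds in $Q$. Hence $d\phi_{i+1}\circ\theta^{-1}$ is homotopic on $C_{i+1}/{\sim}$ to the restriction of $h_i$. Borsuk's homotopy extension theorem gives $h_{i+1}$, so (2) holds. Put $u=u_t$.

\smallskip
\emph{Step 5: construction of $f$.} Equation \eqref{eq:glue} at $p$ defines a germ $f$ at $g(p)$. By (1) it depends only on the point $g(p)$. Since $\tN$ is compact, these germs form a section over $g(\tN)$. Represent the section by a smooth map near $g(\tN)$ and extend it to $\R^n$ with a cutoff function.

Near $(g(p),g(Tp))$ use the coordinates $(z,z')\mapsto(g(z),g(Tz'))$, where $z,z'\in\tE$ are near $p$. In these coordinates
\[
F=\big(\phi(\pi z)-\phi(\pi z'),\ \psi(\pi z)-\psi(\pi z')+v(z)+v(z')\big).
\]
This vanishes at $z=z'=p$. Varying $z=z'$ shows that the image of $dF$ contains $0\times\R^c$. Varying $z$ alone shows that the image projects onto $\R^n$. So the zero is regular.
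\end{proof}

\begin{proposition}\label{prop:lower}
For all $n<m\le2n$ we have $w(n,m)\ge m+\ell(n,m)$.
\end{proposition}

\begin{proof}
Write $w(n,m)=m+k$ and let $N$ be an $(n,m)$-manifold. Take $f$ and $g$ from Proposition \ref{prop:real}, rescaled so that $g(\tN)$ lies in the interior of $I^n$. Let $s_p:\R^m\to\R^{2n}$ be the right inverse of $dF$ at $(g(p),g(Tp))$ whose image is orthogonal to the kernel. The map
\[
J:\tN\times D^m\to\R^n\times\R^n,\qquad J(p,y)=(g(p),g(Tp))+\eta\, s_p(y),
\]
is equivariant. For small $\eta>0$ its image lies in $I^n\times I^n$ and misses the diagonal, and $|F(J(p,y))-\eta y|<\eta/3$.

Choose an embedding $e:I^n\to\R^{m+k}$ with $|\mathrm{pr}\circ e-f|<\eta/3$. Composing $J$ with $(a,a')\mapsto e(a)-e(a')$ gives an odd, nowhere zero map $H:\tN\times D^m\to\R^{m+k}$. It satisfies $|\mathrm{pr}\,H(p,y)-\eta y|<\eta$. So on $\tN\times S^{m-1}$ the linear homotopy from $H$ to $(\eta y,0)$ has no zeros. By (E), $\gamma_k(N)=0$.
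\end{proof}

\subsection{Removing Double Points}

An equivariant map $Y\times Y\to\R^W\times\R^W$ is \emph{isovariant} if it sends pairs of distinct points to pairs of distinct points. We use two theorems, both valid when $2W\ge3(n+1)$.

\begin{itemize}
\item[(M)] A piecewise linear map $f$ from a compact $n$-polyhedron to $\R^W$ is a uniform limit of embeddings if and only if $f\times f$ is a uniform limit of isovariant maps. See \cite{Mel}, restated in \cite[Theorem 2.4(b)]{AM}.
\item[(S)] A topological embedding of a closed smooth $n$-manifold in $\R^W$ is a uniform limit of smooth embeddings \cite{Haefliger}.
\end{itemize}

\begin{proposition}\label{prop:upper}
If $W\ge m+\ell(n,m)$ and $2W\ge3(n+1)$, then $w(n,m)\le W$.
\end{proposition}

\begin{proof}
Place $I^n$ in a chart of $S^n$. By extension and approximation, it suffices to treat a piecewise linear map $f:S^n\to\R^m\subset\R^W$. Fix $\varepsilon>0$. Choose a small $\delta>0$ such that $|f(a)-f(a')|<\varepsilon$ whenever $\operatorname{dist}(a,a')\le\delta$. Let $C\subset S^n\times S^n$ be the compact manifold of pairs at distance at least $\delta$. The involution on $C$ is free. Let $\lambda$ be the associated line bundle over $\bar C=C/(\Z/2)$.

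Odd maps $C\to\R^m$ are sections of $m\lambda$. So there is a smooth odd map $F$, within $\varepsilon$ of $f(a)-f(a')$, such that $0$ is a regular value of both $F$ and $F|_{\partial C}$. Put $\tN=F^{-1}(0)$. Since $S^n$ is stably parallelizable, $T\bar C$ is stably $\R^n\oplus n\lambda$. The normal bundle of $N$ in $\bar C$ is $m\lambda$. Thus $N$ is an $(n,m)$-manifold, and $\gamma_{W-m}(N)=0$.

For small $\eta<\varepsilon$, the set $\{|F|\le\eta\}$ is equivariantly $\tN\times D^m$, with $F(p,y)=\eta y$. Since $d+m=2n\le2W-3$, fact (E) gives an odd extension $H:\tN\times D^m\to S^{W-1}$. Let $\Phi$ equal $\eta H$ on this set and $(F,0)$ on the rest of $C$. Then $\Phi$ is odd and has no zeros.

If $\operatorname{dist}(a,a')=t\delta$ with $0<t\le1$, move $a$ and $a'$ symmetrically apart along their geodesic until their distance is $\delta$. Define $\Phi(a,a')$ to be $t$ times the value at the new pair, and put $\Phi=0$ on the diagonal. Now $\Phi$ is continuous and odd on $S^n\times S^n$, vanishes only on the diagonal, and is within $5\varepsilon$ of $f(a)-f(a')$. With $\mu=(f(a)+f(a'))/2$, the map $(\mu+\Phi/2,\mu-\Phi/2)$ is an isovariant approximation of $f\times f$. Apply (M) and (S), and restrict the embeddings to $I^n$.
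\end{proof}

The two propositions combine to solve the topological problem.

\begin{theorem}\label{thm:top}
Let $n<m\le 2n$. If $m=n+1$, assume that $n+2$ is not a power of two. Then
\[
w(n,m)=m+\ell(n,m).
\]
Equivalently, $w(n,m)$ is the least $W\ge m$ for which \eqref{eq:main} is zero for every $X$.
\end{theorem}

\begin{proof}
By Propositions \ref{prop:lower} and \ref{prop:upper}, we only need $2(m+\ell)\ge3n+3$. Proposition \ref{prop:bounds} gives
\begin{equation}\label{eq:range}
2(m+\ell)\ge 2m+d+1=2n+m+1,
\end{equation}
which suffices when $m\ge n+2$. When $m=n+1$, the same proposition gives $2\ell\ge n+1$, by its first part for odd $n$ and its second part for even $n$. The last sentence of the theorem follows from Proposition \ref{prop:homotopy}.
\end{proof}

\section{Neural Networks as Projected Embeddings}

How does $w_\sigma$ compare with $w$? We begin with lower bounds. The monotone case is known \cite{Hwang,CW}.

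\begin{proposition}\label{prop:netlower}
For every continuous $\sigma$ we have $w_\sigma(n,m)\ge w(n,m)-1$. If $\sigma$ is monotone, then $w_\sigma(n,m)\ge w(n,m)$.
\end{proposition}

\begin{proof}
Suppose that networks of width $W$ are dense. Then $W\ge m$, because otherwise each of them is affine or has image in a hyperplane. After padding with zeros, a network consists of the inclusion $\R^n\subset\R^W$, followed by affine self-maps of $\R^W$ and maps that apply $\sigma$ to one coordinate, followed by $\mathrm{pr}$. Affine maps are locally uniform limits of diffeomorphisms. If $\sigma$ is monotone, so are the other maps, and hence $w\le W$.

In general, add a coordinate $s$ and take smooth functions $\sigma_\varepsilon\to\sigma$. The maps
\[
(y_1,y_2,\dots,y_W,s)\longmapsto(\sigma_\varepsilon(y_1)+s,\ y_2,\dots,y_W,\ \varepsilon y_1)
\]
are diffeomorphisms of $\R^{W+1}$. Their limit as $\varepsilon\to0$ preserves the hyperplane $s=0$, where it applies $\sigma$ to the first coordinate. Hence $w\le W+1$.
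\end{proof}

In the other direction, networks approximate embeddings without spare neurons. For leaky ReLU this is known \cite{Hwang}. Our proof uses Lie brackets, as in the control-theoretic approach of \cite{CLT}.

\begin{proposition}\label{prop:embed}
Let $\sigma$ be curved or a leaky ReLU, and let $W\ge\max(a,2)$. Every smooth embedding $e:I^a\to\R^W$ is a uniform limit of networks of width $W$.
\end{proposition}

\begin{proof}
First let $\sigma$ be curved. Call a smooth vector field $V$ on $\R^W$ \emph{admissible} if, on each compact set, there are networks of width $W$ of the form $y+tV(y)+o(t)$, uniformly as $t\downarrow0$. These networks are closed under composition. By Euler's method, the flow of an admissible field is a uniform limit of networks on any compact set where it is defined. Let $\mathfrak g$ be the set of fields $V$ such that $V$ and $-V$ are admissible. Compositions and commutators of flows show that $\mathfrak g$ is a Lie algebra. It contains the affine fields.

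Choose $t_0$ with $\sigma'(t_0)\ne0\ne\sigma''(t_0)$. For a constant $\kappa\neq0$,
\begin{equation}\label{eq:taylor}
\frac{\sigma(t_0+\delta y)-\sigma(t_0)}{\delta\,\sigma'(t_0)}=y+\kappa\delta y^2+o(\delta).
\end{equation}
Use the parameter $\delta$, of either sign, in coordinate $i$, and $\delta^2$ in the other coordinates. This shows that $y_i^2\partial_i\in\mathfrak g$. For $r\ge1$ we have
\[
[y_2^2\partial_2,\ y_2^r\partial_1]=r\,y_2^{r+1}\partial_1,\qquad [y_2^r\partial_1,\ y_1^2\partial_1]=2y_1y_2^r\partial_1 .
\]
So in each degree $r+1$, $\mathfrak g$ contains a nonzero field with zero divergence and a field with nonzero divergence. On homogeneous fields of a given degree, the kernel and the image of the divergence are irreducible $\mathfrak{gl}_W$-modules, by Pieri's rule. Hence $\mathfrak g$ contains all polynomial fields. These are dense, so every smooth field is admissible.

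The maps $e_t(y)=e(0)+(e(ty)-e(0))/t$ form a smooth isotopy from an affine embedding $e_0$ to $e_1=e$. Extend its velocity to a compactly supported time-dependent field on $\R^W$. Euler's method for this field proves the claim.

Now let $\sigma(t)=\max(t,\alpha t)$ with $0<\alpha<1$. Networks of width one realize all increasing piecewise linear functions whose slopes are integer powers of $\alpha$. These approximate every continuous increasing function on a compact interval. So leaky ReLU networks approximate $\tanh$ networks of the same width.
\end{proof}

ReLU is not covered by Proposition \ref{prop:embed}, and we have not yet used non-monotonicity. Both are handled by the next result, which trades one dimension for one fold. Put $q(y_1,\dots,y_r)=(y_1^2,y_2,\dots,y_r)$.

\begin{proposition}\label{prop:fold}
Let $2r\ge3n+2$ and $r\ge n+2$. Let $e:I^n\to\R^{r+1}$ be a smooth embedding, and let $e'$ consist of its first $r$ coordinates. Then $e'$ is a uniform limit of maps $\Phi\circ q\circ e_0$, where $e_0:I^n\to\R^r$ is a smooth embedding and $\Phi$ is a diffeomorphism of $\R^r$.
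\end{proposition}

\begin{proof}
By the disc theorem \cite{Palais}, $e$ extends to a diffeomorphism of $\R^{r+1}$. So it extends to an embedding of a sphere $S^n\supset I^n$ that has a normal vector field. Since $r>n$, the local compression theorem \cite{RoS} gives an arbitrarily $C^0$-small isotopy after which the projection $e':S^n\to\R^r$ is an immersion. After a further perturbation, $e'$ is self-transverse, and it has no triple points because $3n<2r$. It suffices to factor this $e'$ exactly on $I^n$.

The last coordinate of $e$ orders each pair of points identified by $e'$. The upper and lower points form disjoint compact submanifolds $Z_+$ and $Z_-$ of dimension $2n-r$. Remove from $S^n$ a point outside $I^n\cup Z_+\cup Z_-$, and identify the rest with $\R^n$. Since $2(2n-r)<n-1$, some direction is parallel to no line joining $Z_+$ to $Z_-$. Take it as the last coordinate direction. The projections of $Z_+$ and $Z_-$ to $\R^{n-1}$ are then disjoint. Replacing the coordinate $a_n$ by $a_n-\rho(a_1,\dots,a_{n-1})$ for a suitable smooth $\rho$, we obtain $a_n>0$ on $Z_+$ and $a_n<0$ on $Z_-$.

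In these coordinates let $D=[-R,R]^n$ contain the original cube, and put $S=D\cap\{a_n=0\}$. For small $\eta$, the slab $D_\eta=D\cap\{|a_n|\le\eta\}$ misses $Z_+\cup Z_-$. By the disc theorem there are global coordinates on $\R^r$ in which
\[
e'(a)=(a_n^2,a_1,\dots,a_n,0,\dots,0)\qquad\text{for }a\in D_\eta .
\]
Let $B=\{y_1\le0\}\cup\{\infty\}$, a ball in $S^r=\R^r\cup\{\infty\}$. The cube $e'(S)$ lies in $\partial B$. It has a neighborhood $O$ such that $O\cap B\cap e'(D)=e'(S)$. Shrinking $B$ towards this cube, we obtain a diffeomorphism $\Psi_1$ of $S^r$ that is the identity near $e'(S)$ and maps $B$ into $O\cap B$.

The complement of $e'(D)$ in $S^r$ is connected, since $r\ge n+2$. It contains both $\infty$ and $\Psi_1(\infty)$. So there is a diffeomorphism $\Psi_2$ of $S^r$ that is the identity near $e'(D)$ and sends $\Psi_1(\infty)$ to $\infty$. Then $\Phi=\Psi_2\Psi_1$ restricts to a diffeomorphism of $\R^r$.

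Write $\Phi^{-1}e'=(t_1,\dots,t_r)$ on $D$. By construction $t_1=a_n^2$ near $S$, and $t_1>0$ away from $S$. Therefore
\[
e_0=\big(\operatorname{sign}(a_n)\sqrt{t_1},\ t_2,\dots,t_r\big)
\]
is smooth, and $\Phi\circ q\circ e_0=e'$. The map $e_0$ is an immersion because $e'$ is. Two distinct points identified by $e'$ have nonzero values of $a_n$ with opposite signs, so $e_0$ separates them. Hence $e_0$ is an embedding.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $n+3\le m\le2n$.
\begin{enumerate}
\item If $\sigma$ is ReLU, a leaky ReLU, or monotone and curved, then $w_\sigma(n,m)=m+\ell(n,m)$.
\item If $\sigma$ is folding, then $w_\sigma(n,m)=m+\ell(n,m)-1$.
\item For every continuous $\sigma$ we have $w_\sigma(n,m)\ge m+\ell(n,m)-1$.
\end{enumerate}
For the activations in (1) other than ReLU, the equality holds for every pair covered by Theorem \ref{thm:top}.
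\end{theorem}

\begin{proof}
By Theorem \ref{thm:top}, $w:=w(n,m)$ equals $m+\ell(n,m)$. Proposition \ref{prop:netlower} gives all the lower bounds. Proposition \ref{prop:embed} gives the upper bound in (1) for every activation except ReLU.

Put $r=w-1$. Then $r\ge m\geq n+3$, and \eqref{eq:range} gives $2r\ge3n+2$. By Proposition \ref{prop:fold}, the maps $\mathrm{pr}\circ\Phi\circ q\circ e_0$ through $\R^r$ are dense in $C(I^n,\R^m)$.

Let $\sigma$ be folding. By Proposition \ref{prop:embed}, networks of width $r$ approximate $e_0$, and they approximate $\Phi$ on every cube. They also approximate $q$. In the first coordinate use
\[
\frac{2(\sigma(t_*+\delta y)-\sigma(t_*))}{\delta^2\sigma''(t_*)}\longrightarrow y^2
\]
at a nondegenerate critical point $t_*$, and in the others use \eqref{eq:taylor}. This proves (2).

Finally, consider a ReLU layer of width $r+1$ on a compact subset of $\R^r$. It can compute $\max(y_i,0)$ and $\max(-y_i,0)$ for one index $i$, while passing on the other coordinates after a large shift. So ReLU networks of width $r+1$ reproduce leaky ReLU networks of width $r$, and also the map $y_1\mapsto|y_1|$. Since $y_1^2$ is an increasing function of $|y_1|$, they approximate $e_0$, $q$ and $\Phi$. This completes (1).
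\end{proof}

\section{Dimensions of Data and Width of Neural Networks}

We finish by evaluating the formula. Let $\varphi(d)$ be the number of integers $1\le i\le d$ that are congruent to $0,1,2$ or $4$ modulo $8$. By Adams \cite{Adams}, the canonical line bundle over $\RP^d$ has order $2^{\varphi(d)}$, both up to stable isomorphism and up to stable fibre homotopy equivalence. Moreover, $S^n$ has $d$ linearly independent vector fields exactly when $2^{\varphi(d)}$ divides $n+1$.

\begin{theorem}\label{thm:values}
Let $(n,m)$ be a pair covered by Theorem \ref{thm:top}, and let $d=2n-m$.
\begin{enumerate}
\item If $S^n$ has $d$ linearly independent vector fields, then $w(n,m)=2n+1$. Otherwise $w(n,m)\le2n$.
\item If $d\le3$ and $S^n$ does not have $d$ such fields, then $w(n,m)=2n$.
\item For fixed $d$, the sequence $2n-w(n,2n-d)$, $n\ge d+2$, is periodic with least period $2^{\varphi(d)}$.
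\end{enumerate}
\end{theorem}

\begin{proof}
We have $w=2n-d+\ell$.

(1) If $2^{\varphi(d)}$ divides $n+1=c+d+1$, then $\RP^d$ is an $(n,m)$-manifold with $x^d\ne0$. Hence $\ell=d+1$. Conversely, suppose that $d\ge1$ and $\ell=d+1$. Then $e(d\lambda)\ne0$ on some connected $(n,m)$-manifold $N$. This class has order two, and the group containing it is $0$, $\Z$ or $\Z/2$. So $N$ is closed and $x^d\ne0$. The class of $N$ in $G_c(S^0)=\pi^s_n(P_c)$ then comes from a stable map $S^n\to P_c^n$ of odd degree on the top cell. This forces $n$ to be odd. The covering $S^n\to\RP^n$ then has degree two, so there is also a stable map of degree one. By Atiyah's duality and reducibility theorems \cite{Atiyah}, $(n+1)\lambda$ is stably fibre homotopy trivial over $\RP^d$. Hence $2^{\varphi(d)}$ divides $n+1$.

(2) We need $\ell\ge d$. For $d\le2$ this follows from Proposition \ref{prop:bounds}. For $d=3$, let $M$ be the $S^2$-bundle over the circle that is orientable exactly when $c$ is even. Take a knot representing $4\in H_1(M)=\Z$, and a homology class $a$ of its complement that maps to $1$. The knot preserves orientation, and one of its longitudes is homologous to $4a$ in the complement. Let $N$ be the result of surgery along this longitude.

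The homomorphism to $H_1(M)/4=\Z/4$ descends to $H_1(N)$. Let $x$ be its reduction modulo two, and let $\lambda$ be the corresponding line bundle. Then $x^2=0$, $w_1(N)=cx$, and $w_2(N)=w_1(N)^2=0$. Thus $TN\oplus c\lambda$ has $w_1=w_2=0$, so it is stably trivial. The class $a$ has finite order in $H_1(N)$ and $x(a)=1$, so $x$ has no integral lift. Its integral Bockstein $e(2\lambda)$ is therefore nonzero, and $\ell\ge3$.

(3) On a $d$-dimensional complex, every line bundle is pulled back from $\RP^d$. So the class of $(n,2n-d)$-manifolds depends only on $d$ and on $n$ modulo $2^{\varphi(d)}$. By (1), the sequence takes the value $-1$ on exactly one residue class, so there is no smaller period.
\end{proof}

As an example, the following table lists the minimum width of ReLU networks. The values for GELU networks are smaller by one.
\[
\begin{array}{c|cccc}
 & m=2n-3 & m=2n-2 & m=2n-1 & m=2n\\ \hline
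n=8 & 16&16&16&17\\
n=9 & 18&18&19&19\\
n=10& 20&20&20&21\\
n=11& 23&23&23&23
\end{array}
\]
We close with two observations about the pairs near the diagonal.

\begin{enumerate}
\item Forgetting one output, or appending one coordinate to an embedding, gives $w(n,n)\le w(n,n+1)\le w(n,n)+1$. So if $n+2$ is not a power of two, then $w(n,n)$ is either $n+\ell(n,n+1)$ or $n+\ell(n,n+1)+1$. For $n=3$ and $n=7$, Theorem \ref{thm:values} gives $w(n,n)\ge2n$, in agreement with \cite{CW}.

\item Put $j=w(n,n+1)-n$. Then every element of the stable stem $\pi_n^s$ is the stabilization of a map $S^{n+j}\to S^j$. Indeed, Propositions \ref{prop:bounds} and \ref{prop:lower} give $n\le2j-2$. In this range the sequence $\pi_{n+j}(S^j)\to\pi_n^s\to\pi_n^s(P_j)$ is exact, and its second map, the Hopf invariant, factors through $\pi_n^s(P_1)$ \cite{Milgram,KS}. By Propositions \ref{prop:homotopy} and \ref{prop:lower} with $X=S^0$, the map $\pi_n^s(P_1)\to\pi_n^s(P_j)$ is zero. Thus every upper bound on the minimum width with $n$ inputs and $n+1$ outputs is also a desuspension theorem for the homotopy groups of spheres.
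\end{enumerate}

\end{document}
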